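# The Möbius Transform of a Lattice Can Need Polynomially More Additions than It Has Hasse Arrows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kennes and Smets showed that, without subtraction, the Möbius transform of a finite lattice needs at least $e$ additions, where $e$ is the number of arrows of its Hasse graph. We show that this bound can be too small by a power of $e$. There are lattices that need $\Omega(e^{7/6}/\log^{31/6}e)$ additions, even if multiplications by nonnegative constants are free. On these lattices the obvious algorithm is optimal among subtraction-free algorithms, up to a factor $O(\log^4 e)$. A polynomial gap, with exponent $10/9-o(1)$, already occurs at height four, the least possible height. The same bounds hold for approximation within any fixed factor below 3, whereas factor 3 is reached on our lattices with $O(e)$ additions. The construction is algebraic, apart from two injections chosen at random.

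## 0. Introduction and motivations

In Dempster-Shafer theory, the belief of a set is the total mass of its subsets. If the sets of interest form a finite lattice $L$, passing from masses to beliefs means evaluating

$$M^{\le}(f)(y)=\sum_{x\le y}f(x)\qquad(y\in L).$$

Following [Kennes, Smets 90], we call $M^\le$ the *Möbius transform* of $L$. Later authors call it the zeta transform. We write $v$ for the number of elements of $L$ and $e$ for the number of covering pairs. The *height* of $L$ is the number of steps in a longest chain.

Theorem 6 of [Kennes, Smets 90], see also [Kennes 92], states that computing $M^\le$ by additions takes at least $e$ of them. Their fast transform attains this bound on boolean lattices. It is natural to expect something similar for every lattice. Indeed, if sums are replaced by maxima, one operation per covering pair always suffices.

Later work supports this expectation. [Björklund et al. 15] obtain $O(e)$ additions for a class of lattices that [Kaski et al. 16] identify as the geometric ones. The latter paper obtains exactly $e$ for all semimodular lattices. It asks whether any poset requires more than $2e$ operations, with subtraction allowed. Its hardest example for additions alone is a lattice needing about $2e$, and we know of no larger published gap for lattices. In the other direction, subtraction and scalar multiplication beat $e$ on subspace lattices [Perles, Weinstein 26].

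The closest lower bound is that of [Find et al. 13], who name these transforms as a motivation. They construct matrices with OR-circuits of size $O(m)$ that need $\Omega(m^{3/2}/\log^2m)$ additions. Reading an OR-circuit as an order gives a polynomial gap for *posets*. This does not settle the case of lattices, since completing a poset to a lattice may enlarge its Hasse graph by more than the gap.

We prove a polynomial gap for lattices, for algorithms without subtraction. The reason for the gap is the following. In our lattices, a comparable atom and coatom are joined by either one or three Hasse paths. Every large rectangle of comparable pairs contains both kinds in nearly equal numbers. In the whole lattice, however, pairs of the first kind are about three times as numerous. An algorithm that shares partial sums on a large scale therefore produces the wrong proportions.

Section 1 fixes the model, and Section 2 constructs the lattices. Section 3 gives a general inequality for the cost of an algorithm. Section 4 proves the main theorem, and Section 5 translates it to belief functions.

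## 1. M-algorithms with nonnegative weights

**Definition 1.** A *nonnegative M-algorithm* is a sequence of weighted graphs $S_0\to S_1\to\dots\to S_m$ whose arrows have positive real weights. Each vertex outside $S_0$ receives the weighted sum of the values at its predecessors. A vertex with $j$ incoming arrows costs $\max(0,j-1)$. The *cost* of the algorithm is the sum of these costs.

With all weights equal to 1, these are the M-algorithms of graphs and the cost function of [Kennes, Smets 90]. The *obvious* M-algorithm is the single graph $\le$. Its cost is the number of pairs $x<y$.

An algorithm of cost $c$ can be written as a program with $c$ *gates*. Each gate has the form $g=\lambda g'+\lambda' g''$, where $\lambda,\lambda'\ge0$ and $g',g''$ are inputs or earlier gates. Each output is a nonnegative multiple of an input or a gate. We write $C(x,y)$ for the coefficient of input $x$ in output $y$.

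**Definition 2.** Let $\kappa\ge1$. An algorithm *computes $M^\le$ within factor $\kappa$* if $1\le C(x,y)\le\kappa$ for $x\le y$, and $C(x,y)=0$ otherwise. Exact computation is the case $\kappa=1$.

## 2. The lattices

Fix integers $k\ge1$ and $\ell\ge0$, and put

$$d=2^k,\qquad n=k(\ell+2),\qquad Q=2^n=d^{\ell+2},\qquad N=d^\ell .$$

Let $F$ be the field with $Q$ elements. Let $\mathrm{Tr}:F\to\mathbf F_2$ be its trace, and put $\chi(a)=(-1)^{\mathrm{Tr}(a)}$.

**Definition 3.** A poset *interpolates* if, whenever $p,p'\le q,q'$, there is an element $z$ with $p,p'\le z\le q,q'$.

A finite interpolating poset with a least and a greatest element is a lattice, since any two minimal upper bounds of a pair must coincide. We build two interpolating posets and then select part of their product.

### 2.1 A poset of factorizations

Let $R=F[\tau]$ be the skew polynomial ring with $\tau a=a^2\tau$ for $a\in F$ [Ore 33]. It lies in the skew power series ring $F[[\tau]]$. That ring has no zero divisors, and its series with constant term 1 are invertible.

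Taken modulo $\tau^5$, these series form a group $G$ of order $Q^4$. Write $g_1$ for the coefficient of $\tau$ in $g$. Then $(gh)_1=g_1+h_1$.

A *linear factor* is a polynomial $1+a\tau$ with $a\ne0$.

**Definition 4.** The poset $\Phi$ has three levels $\Phi_0,\Phi_1,\Phi_2$, each a copy of $G$. For $p\in\Phi_i$ and $q\in\Phi_j$, we put $p\le q$ if $i\le j$ and $q=pu$ for some product $u$ of $j-i$ linear factors.

This is a noncommutative analogue of the construction in [Bose, Chowla 62], where polynomials of small degree remain distinct after reduction.

**Lemma 1.** $\Phi$ interpolates.

*Proof.* Suppose $p,p'\le q,q'$. Write $q=pu=p'u'$ and $q'=pw=p'w'$, where $u,u',w,w'$ are products of the appropriate numbers of linear factors. Computing $q^{-1}q'$ in two ways gives

$$u^{-1}w\equiv u'^{-1}w'\pmod{\tau^5}.$$

We first show that this is an equality. On pairs of polynomials of degree at most 2, the map $(A,B)\mapsto uA-wB$ is additive. It sends a group of order $Q^6$ into a group of order $Q^5$. Hence $uA=wB$ for some nonzero pair, and necessarily $B\ne0$.

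The congruence now gives $u'A\equiv w'B\pmod{\tau^5}$. Both sides have degree at most 4, so they are equal. Thus $u^{-1}wB=A=u'^{-1}w'B$. Cancelling $B$, we obtain a single series $f=u^{-1}w=u'^{-1}w'$.

The left ideal $\{h\in R:hf\in R\}$ contains $u$ and $u'$. By division with remainder, it equals $Ru_0$ for some $u_0$. Since $u$ has constant term 1, we may scale $u_0$ to have constant term 1. Put $w_0=u_0f\in R$. There are $g,g'\in R$ with

$$u=gu_0,\qquad w=gw_0,\qquad u'=g'u_0,\qquad w'=g'w_0 .$$

Each of $g,g',u_0,w_0$ has constant term 1. Each either has degree at most 1 or equals one of $u,u',w$. So each is a product of linear factors.

Finally, $pg=qu_0^{-1}=p'g'$ in $G$. Place this element $\deg u_0$ levels below $q$. The four displayed equations show that it lies above $p,p'$ and below $q,q'$. ∎

**Lemma 2.** Let $x<z<y$ in $\Phi$, with $z=x(1+a\tau)$ and $y=z(1+b\tau)$. The number of elements strictly between $x$ and $y$ is 3 if $\chi(b/a)=1$, and 1 otherwise.

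*Proof.* These elements correspond to the factorizations $(1+a'\tau)(1+b'\tau)$ of

$$(1+a\tau)(1+b\tau)=1+(a+b)\tau+ab^2\tau^2 .$$

The conditions are $a'=a+b+b'$ and $a'b'^2=ab^2$. The second forces $a',b'\neq0$. Eliminating $a'$ gives

$$(b'+b)(b'^2+ab'+ab)=0 .$$

The quadratic factor does not vanish at $b'=b$. Substituting $b'=a\xi$ turns its equation into $\xi^2+\xi=b/a$. This has two solutions if $\mathrm{Tr}(b/a)=0$, and none otherwise. ∎

### 2.2 A poset with unique paths

Let $\Lambda=\mathbf F_d[\pi]/(\pi^\ell)$, a ring with $N$ elements. The next poset connects points to lines in the plane over $\Lambda$, a classical Hjelmslev plane, one digit at a time.

**Definition 5.** For $0\le i\le\ell$, level $i$ of the poset $\mathcal B$ consists of the tuples $(i,s,t,c)$, where $s,t$ are polynomials over $\mathbf F_d$ with $\deg s<\ell-i$ and $\deg t<i$, and $c\in\Lambda$. We put $(i,s,t,c)\le(j,s',t',c')$ if

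$$i\le j,\qquad s'\equiv s\pmod{\pi^{\ell-j}},\qquad t'\equiv t\pmod{\pi^i},\qquad c'=c+s(t'-t).$$

Elements of level 0 are *sources*, and elements of level $\ell$ are *sinks*. For $\ell=0$, the poset is a single point.

The product in $\Lambda$ of $s$ with a multiple of $\pi^j$ depends only on $s$ modulo $\pi^{\ell-j}$. This gives transitivity. The following facts are read directly from the definition.

- Every level has $N^2$ elements.
- An element of level $i$ lies below $d^{j-i}$ elements of level $j\ge i$.
- An interval contains exactly one element at each level that it spans.
- The sources below an element of level $i$ are determined by their coordinates $s$, which run through a coset of $\pi^{\ell-i}\Lambda$.
- The sinks above that element are determined by their coordinates $t$, which run through a coset of $\pi^i\Lambda$.

**Lemma 3.** $\mathcal B$ interpolates.

*Proof.* Let $(i,s,t,c)$ and $(i',s',t',c')$ both lie below $(j,S,T,D)$ and $(j',S',T',D')$. Then

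$$D'-D=s(T'-T)=s'(T'-T).\tag{1}$$

Let $m$ be the largest integer at most $\min(j,j')$ such that $T\equiv T'\pmod{\pi^m}$. We have $m\ge\max(i,i')$.

We claim that $s\equiv s'\pmod{\pi^{\ell-m}}$. If $m=\min(j,j')$, this follows from Definition 5. Otherwise $T'-T$ is $\pi^m$ times a unit, and it follows from (1).

Let $s_0$ be the remainder of $s$ modulo $\pi^{\ell-m}$, and let $t_0$ be the remainder of $T$ modulo $\pi^m$. Put $c_0=D-s_0(T-t_0)$. By the claim and (1),

$$c_0=c+s(t_0-t)=c'+s'(t_0-t'),\qquad D'=c_0+s_0(T'-t_0).$$

Hence $(m,s_0,t_0,c_0)$ is the required element. ∎

### 2.3 Selecting atoms and coatoms

Take two injections $\sigma,\rho:\Lambda\times\{1,\dots,d\}\to F$. For $I\subseteq\Lambda$, write $\sigma(I)$ for the image of $I\times\{1,\dots,d\}$, and abbreviate $\sigma(\{s\})$ to $\sigma(s)$. Use the same notation for $\rho$.

**Definition 6.** In the product poset $\Phi\times\mathcal B$, let

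$$\begin{aligned}
X&=\{(x,\beta):x\in\Phi_0,\ \beta=(0,s,0,c),\ x_1\in\sigma(s)\},\\
Z&=\Phi_1\times\mathcal B,\\
Y&=\{(y,\beta):y\in\Phi_2,\ \beta=(\ell,0,t,c),\ y_1\in\rho(t)\}.
\end{aligned}$$

The poset $L=L(k,\ell,\sigma,\rho)$ is $X\cup Z\cup Y$, with a least element $\hat0$ and a greatest element $\hat1$ adjoined.

**Theorem 1.** For all $\sigma,\rho$, the poset $L$ is a graded lattice of height $\ell+4$, with atoms $X$ and coatoms $Y$. It satisfies

$$e=(\ell+2)\,d^{6\ell+9},\qquad v>(\ell+1)\,d^{6\ell+8},\qquad |X|=|Y|=d^{5\ell+7}.$$

Its obvious M-algorithm has cost $O(d^{7\ell+10})$, with an absolute constant.

*Proof.* Let $p,p'\le q,q'$ in $L$. Interpolation is immediate if $p=p'$, if $q=q'$, or if one of the four elements is $\hat0$ or $\hat1$. Otherwise, Lemmas 1 and 3 give an interpolating element $(\varphi,\beta)\in\Phi\times\mathcal B$.

Suppose $\varphi\in\Phi_0$. Then $p,p'$ lie in $X$ and have the same first component. The sets $\sigma(s)$ are disjoint, so their two sources have the same coordinate $s$. Both sources lie below $\beta$, so they coincide. This contradicts $p\ne p'$. The case $\varphi\in\Phi_2$ is excluded in the same way. Hence $(\varphi,\beta)\in Z$, and $L$ is a lattice.

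Each level of $Z$ has $W=N^2Q^4=d^{6\ell+8}$ elements, and $|X|=|Y|=dN^2Q^3=dW/Q$. Any relation $(x,\beta)<(z,\beta')$ between $X$ and $Z$ passes through $(z,\beta)$. The dual statement holds for $Y$, and every relation between $X$ and $Y$ passes through $Z$. The covering pairs are therefore:

- $2|X|$ pairs involving $\hat0$ or $\hat1$;
- $2|X|(Q-1)$ pairs between $Z$ and $X\cup Y$;
- $\ell dW$ pairs inside $Z$.

This gives the grading and $e=(\ell+2)dW$.

There are at most $4WN$ comparable pairs inside $Z$, at most $4dWN$ between $Z$ and $X\cup Y$, and at most $d^2WN$ between $X$ and $Y$. The pairs involving $\hat0$ or $\hat1$ number $O(WN)$. Since $d^2WN=d^{7\ell+10}$, the last assertion follows. ∎

A comparable pair $(x,\beta)<(y,\beta')$ in $X\times Y$ has one Hasse path for each $z$ strictly between $x$ and $y$. By Lemma 2 it has one or three such paths. We call the pair *simple* or *triple* accordingly.

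## 3. Computational complexity and large rectangles

A matrix with many ones and no large all-one rectangle needs many additions [Mehlhorn 79, Pippenger 80]. Our matrices do have large rectangles. We therefore combine that argument with signed weights, in the spirit of the corruption method of communication complexity [Razborov 92].

**Lemma 4.** Let a nonnegative M-algorithm of cost $c$ have coefficients $C(x,y)\le\kappa$ on a set $X$ of inputs and a set $Y$ of outputs. Let $r\ge1$ be an integer, and let $\psi:X\times Y\to(-\infty,1]$. Suppose that $\sum_{S\times T}\psi\le0$ whenever $|S|,|T|\ge r$ and $C$ is positive throughout $S\times T$. Then

$$\sum_{X\times Y}\psi\, C\le\kappa\,(2r^2c+r|Y|).$$

*Proof.* For a nonnegative vector $u$, let $u_{(r)}$ be its $r$-th largest entry, or 0 if there are fewer than $r$ entries. Define, coordinatewise,

$$u^\flat=\min(u,u_{(r)}),\qquad u^\sharp=u-u^\flat .$$

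The vector $u^\sharp$ has fewer than $r$ nonzero entries. Decomposing $u^\flat$ into level sets writes it as a nonnegative combination of indicators of sets with at least $r$ elements.

Set the inputs outside $X$ to zero. For an input $g$, let $h_g\in\mathbf R^X$ be its coefficient vector. For a gate $g=\lambda g'+\lambda'g''$, define recursively

$$u_g=\lambda h_{g'}+\lambda'h_{g''},\qquad h_g=u_g^\sharp,\qquad \phi_g=u_g^\flat .$$

Each $h_g$ has at most $r$ nonzero entries, so each $\phi_g$ has at most $2r$. By induction, the coefficient vector of $g$ equals $h_g$ plus a nonnegative combination of the vectors $\phi_{g'}$. Consequently, on $X\times Y$,

$$C=H+\sum_{\text{gates }g}\phi_g\otimes\omega_g ,$$

where each $\omega_g\in\mathbf R^Y$ is nonnegative, and $H\ge0$ has at most $r|Y|$ nonzero entries.

Split $C=C_1+C_2$, where

$$C_1=\sum_g\phi_g\otimes\omega_g^\flat,\qquad C_2=H+\sum_g\phi_g\otimes\omega_g^\sharp .$$

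The matrix $C_1$ is a positive combination of indicators of rectangles with both sides at least $r$. These rectangles lie in the support of $C$, so $\sum\psi C_1\le0$. The matrix $C_2$ has at most $r|Y|+2r^2c$ nonzero entries, each in $[0,\kappa]$. Since $\psi\le1$, the result follows. ∎

## 4. Near-optimality of the obvious algorithm

### 4.1 Choosing the injections

We need the sign in Lemma 2 to be balanced even on rectangles whose sides are polynomial in $n$. The proof uses Maurey's sampling argument, familiar from work on random rows of Fourier matrices [Rudelson, Vershynin 08].

**Lemma 5.** For each $\varepsilon\in(0,1)$ there are injections $\sigma,\rho$ and an integer $r=O_\varepsilon(n^2)$, with $r\ge2$, that have the following property. Let $0\le i\le\ell$ and $a\in F$. Let $I$ be a coset of $\pi^{\ell-i}\Lambda$, and $J$ a coset of $\pi^i\Lambda$. If $U\subseteq\sigma(I)\setminus\{a\}$ and $V\subseteq\rho(J)\setminus\{a\}$ each have at least $r$ elements, then

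$$\Big|\sum_{p\in U,\ q\in V}\chi\Big(\frac{a+q}{a+p}\Big)\Big|\le\varepsilon\,|U|\,|V| .$$

*Proof.* Put

$$\gamma=\varepsilon/8,\qquad m=\lceil2(n+1)/\gamma^2\rceil,\qquad r_0=(m+2)n+3,\qquad r=\lceil(r_0+2/\gamma^2)/\gamma\rceil .$$

*A small family of test sets.* For a nonempty set or tuple $T$ in $F$, let $\widehat T(\alpha)$ be the average of $\chi(\alpha\beta)$ over $\beta\in T$. Put $\mathrm{Sp}_\eta(T)=\{\alpha:|\widehat T(\alpha)|\ge\eta\}$. When $T$ is a set, Parseval's identity gives

$$|\mathrm{Sp}_\eta(T)|\le Q/(\eta^2|T|).\tag{2}$$

Draw an $m$-tuple $T_0$ from $T$, uniformly and with replacement. By Hoeffding's inequality, the probability that $|\widehat{T_0}-\widehat T|$ exceeds $\gamma$ somewhere is at most $2Q\exp(-m\gamma^2/2)<1$. Fix a tuple for which this does not happen, and put $K_j(T)=\mathrm{Sp}_{j\gamma}(T_0)$ for $j\in\{3,6\}$. Then

$$\mathrm{Sp}_{(j+1)\gamma}(T)\subseteq K_j(T)\subseteq\mathrm{Sp}_{(j-1)\gamma}(T).\tag{3}$$

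The family $\mathcal K$ of all the sets $K_j(T)$ has at most $2Q^m$ members.

*The random choice.* Call a set $A\subseteq F$ *scattered* if

$$|A\cap K|\le r_0+6|A||K|/Q\qquad\text{for every }K\in\mathcal K .$$

Let $A$ be a uniformly random set of a given size, and put $\mu=|A||K|/Q$. For every positive integer $j\ge6\mu$,

$$\Pr(|A\cap K|\ge j)\le\mu^j/j!\le2^{-j}.$$

So $A$ fails to be scattered with probability at most $2Q^m2^{-r_0}$.

Choose $\sigma,\rho$ uniformly at random. With the convention $0^{-1}=0$, consider the sets

$$A=\{(a+p)^{-1}:p\in\sigma(I)\},\qquad B=\{a+q:q\in\rho(J)\}.$$

They are uniformly random sets of sizes $d^{i+1}$ and $d^{\ell-i+1}$, so $|A||B|=Q$. Over all $i$ there are at most $2N\le Q$ cosets. Hence at most $2Q^2$ sets $A$ and $B$ arise. Since $4Q^{m+2}2^{-r_0}=1/2$, we can fix $\sigma,\rho$ so that all of them are scattered.

*Balance.* Suppose the conclusion fails. Then there are $S\subseteq A$ and $T\subseteq B$, each of size at least $r$, such that the average of $\widehat S$ over $T$ has absolute value greater than $8\gamma$.

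At least $\gamma|T|$ elements of $T$ then lie in $\mathrm{Sp}_{7\gamma}(S)\subseteq K_6(S)$. Since $B$ is scattered,

$$r_0+12\le\gamma r\le r_0+6|K_6(S)|/|A| .$$

Thus $|K_6(S)|\ge2|A|$. Choose $T'\subseteq K_6(S)$ of size at least $|A|$ on which $\widehat S$ has constant sign.

By (3), the average of $\widehat S$ over $T'$ has absolute value at least $5\gamma$. This number is also the average of $\widehat{T'}$ over $S$. So at least $\gamma|S|$ elements of $S$ lie in $\mathrm{Sp}_{4\gamma}(T')\subseteq K_3(T')$.

By (2) and (3), $|K_3(T')|\le Q/(4\gamma^2|A|)$. Since $A$ is scattered, we get $\gamma r\le r_0+3/(2\gamma^2)$. This contradicts the definition of $r$. ∎

### 4.2 The lower bound

**Theorem 2.** Fix $1\le\kappa<3$. There are $c_\kappa>0$ and $n_\kappa$ with the following property. Whenever $n=k(\ell+2)\ge n_\kappa$, the injections $\sigma,\rho$ can be chosen so that every nonnegative M-algorithm computing the Möbius transform of $L(k,\ell,\sigma,\rho)$ within factor $\kappa$ has cost at least

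$$c_\kappa\,d^{7\ell+10}/n^4 .$$

*Proof.* Choose $\varepsilon\in(0,1)$ so that $\theta=(1+\varepsilon)/(1-\varepsilon)$ satisfies $\kappa\theta^2<3$. Take $\sigma,\rho,r$ from Lemma 5. On $X\times Y$, let $\psi$ be $1$ on simple pairs, $-\theta$ on triple pairs, and $0$ on incomparable pairs.

*Large rectangles have nonpositive weight.* Let $S\times T\subseteq X\times Y$ consist of comparable pairs, with $|S|,|T|\ge r$. The join of $S$ lies above two atoms and below two coatoms. It is therefore an element $(z,\beta)$ of $Z$.

Let $I$ be the coset of coordinates $s$ of the sources below $\beta$. Let $J$ be the coset of coordinates $t$ of the sinks above $\beta$.

An element $(x,\beta_0)\in S$ is determined by $p=x_1\in\sigma(I)\setminus\{z_1\}$. Indeed, $p$ determines $s$ and hence $\beta_0$, and it determines $x$ through $z=x(1+(z_1+p)\tau)$. Similarly, an element $(y,\beta_1)\in T$ is determined by $q=y_1\in\rho(J)\setminus\{z_1\}$. By Lemma 2, the pair is triple exactly when

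$$\chi\Big(\frac{z_1+q}{z_1+p}\Big)=1.\tag{4}$$

By Lemma 5, the average of $\psi$ on $S\times T$ is at most $(1+\varepsilon)/2-\theta(1-\varepsilon)/2=0$.

*The total weight is large.* Let $P$ be the number of Hasse paths from $X$ to $Y$. Such a path is specified by the following data:

- an element $z\in\Phi_1$;
- elements $p\in\sigma(\Lambda)\setminus\{z_1\}$ and $q\in\rho(\Lambda)\setminus\{z_1\}$;
- the last coordinate of its source, which is any element of $\Lambda$.

Hence

$$P\ge NQ^4(dN-1)^2\ge\tfrac14\,d^{7\ell+10}.$$

Fix $z$ and the last coordinate of the source. Put $i=\lfloor\ell/2\rfloor$, and partition the pairs $(p,q)$ into the rectangles

$$(\sigma(I)\setminus\{z_1\})\times(\rho(J)\setminus\{z_1\}),$$

where $I$ and $J$ run over the cosets of $\pi^{\ell-i}\Lambda$ and $\pi^i\Lambda$. Each side has at least $Q^{1/3}-1$ elements, which exceeds $r$ for large $n$.

By (4) and Lemma 5, at least $(1-\varepsilon)P/2$ paths join simple pairs, and at most $(1+\varepsilon)P/2$ join triple pairs. Each triple pair accounts for three paths. So the coefficients of an algorithm computing $M^\le$ within factor $\kappa$ satisfy

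$$\sum_{X\times Y}\psi\,C\ \ge\ \frac{1-\varepsilon}{2}P-\kappa\theta\,\frac{1+\varepsilon}{6}P\ =\ \frac{1-\varepsilon}{2}\Big(1-\frac{\kappa\theta^2}{3}\Big)P .$$

The right side is $\Omega_\kappa(d^{7\ell+10})$. By Lemma 4, the left side is at most $\kappa(2r^2c+r|Y|)$, where $c$ is the cost. Finally, $|Y|\le d^{7\ell+10}/2^n$ and $r=O_\kappa(n^2)$. The term $r|Y|$ is therefore negligible, and the theorem follows. ∎

### 4.3 Comparison with the Hasse bound

Since $Q^4\le e\le nQ^6$, we have $n=\Theta(\log e)$. Theorems 1 and 2 thus determine the subtraction-free cost up to a factor $O(\log^4e)$, and the obvious algorithm achieves the upper bound.

| height | Hasse bound $e$ | least cost, up to $O(\log^4e)$ | limiting exponent |
|---|---|---|---|
| 4 | $2d^{9}$ | $d^{10}$ | $10/9$ |
| 5 | $3d^{15}$ | $d^{17}$ | $17/15$ |
| 6 | $4d^{21}$ | $d^{24}$ | $8/7$ |
| $n+2$, with $d=2$ | $n\,2^{6n-3}$ | $2^{7n-4}$ | $7/6$ |

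**Corollary 1.** Fix $1\le\kappa<3$. There are arbitrarily large graded lattices with $e\le3v$ on which every nonnegative M-algorithm computing $M^\le$ within factor $\kappa$ has cost

$$\Omega\big(e^{7/6}/\log^{31/6}e\big).$$

*Proof.* Take $k=1$ and let $\ell$ grow. Theorem 1 gives $e\le3v$ for $\ell\ge1$, and $d^{7\ell+10}=\Theta((e/\log e)^{7/6})$. ∎

**Corollary 2.** Fix $1\le\kappa<3$ and $h\ge4$. There are arbitrarily large graded lattices of height $h$ on which every such algorithm has cost

$$\Omega\big(e^{(7h-18)/(6h-15)}/\log^4e\big).$$

Every lattice of height at most 3 has an exact M-algorithm of cost $O(e)$.

*Proof.* For the first assertion, take $\ell=h-4$ and let $k$ grow. At height at most 3, every pair $x<y$ avoiding $\hat0$ and $\hat1$ is a covering pair. The obvious algorithm then costs at most $e+2v=O(e)$. ∎

The restriction $\kappa<3$ is sharp for our lattices.

**Theorem 3.** For every $L(k,\ell,\sigma,\rho)$, an M-algorithm of graphs of cost $O(e)$ computes $M^\le$ within factor 3.

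*Proof.* For $y\ne\hat0,\hat1$, in order of rank, let $g(y)$ be $f(y)$ plus the sum of $g(x)$ over the elements $x\ne\hat0$ covered by $y$. Output $g(y)+f(\hat0)$. Compute the outputs at $\hat0$ and $\hat1$ directly. The cost is at most $e+2v$.

For $x\neq\hat0$, the coefficient of $f(x)$ in $g(y)$ is the number of Hasse paths from $x$ to $y$. This is 3 for triple pairs, 1 for all other pairs $x\le y$, and 0 otherwise. ∎

## 5. Application

[Kennes, Smets 90] leave aside mass distributions with few focal sets. A natural way to treat them is to work in an intersection-closed family containing the focal sets, and to look for an algorithm whose cost follows the Hasse graph of that family. Without subtraction, such an algorithm need not exist.

**Corollary 3.** Fix $1\le\kappa<3$. There are arbitrarily large intersection-closed families $\mathcal F$ of $v$ nonempty sets, with at most $3v$ covering pairs, that have the following property. Suppose that a nonnegative M-algorithm, given any basic belief assignment $m$ supported on $\mathcal F$, returns for each $A\in\mathcal F$ a value between $\mathrm{bel}_m(A)$ and $\kappa\,\mathrm{bel}_m(A)$. Then its cost is $\Omega(v^{7/6}/\log^{31/6}v)$.

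*Proof.* Take $L$ from Corollary 1, and let $\mathcal F$ consist of the sets $\{x:x\le y\}$ for $y\in L$. This family is closed under intersection and, ordered by inclusion, is isomorphic to $L$. Testing the algorithm on assignments with a single focal set shows that it computes $M^\le$ within factor $\kappa$. ∎

## Conclusions

The Hasse graph gives the exact subtraction-free cost of the Möbius transform on boolean and semimodular lattices. On general lattices it can underestimate that cost by a factor $e^{1/6-o(1)}$. On our examples, sharing partial sums saves at most a polylogarithmic factor.

We have not shown that $7/6$ is the largest possible exponent, or that $10/9$ is the largest at height four. The injections of Lemma 5 are shown to exist but are not given explicitly. Lemma 4 depends on nonnegativity, so the question of [Kaski et al. 16] is answered here only for algorithms without subtraction.
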